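\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\KL}{\mathsf{KL}}
\newcommand{\TV}{\mathsf{TV}}
\newcommand{\gen}{\mathsf{gen}}
\newcommand{\sC}{\mathsf{C}}
\newcommand{\sD}{\mathsf{D}}
\newcommand{\sH}{\mathsf{H}}
\newcommand{\sI}{\mathsf{I}}
\newcommand{\sK}{\mathsf{K}}
\newcommand{\sV}{\mathsf{V}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
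\newcommand{\cI}{\mathcal{I}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\tp}{\intercal}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\lip}{lip}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}

\title{A Width-Free Strong Data Processing Inequality for Deep Stochastic Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Noise in the hidden layers of a deep neural network contracts information, and this contraction tightens generalization bounds. The known per-layer coefficients, however, are exponentially close to one in the width $d$, so they take effect only at exponential depth. This work determines the true rate for networks with Gaussian weights, activations such as tanh or sigmoid, Gaussian noise of any positive level, and optional $\mathsf{Dropout}$. We prove that, conditionally on the weights, the Fisher information of the $L$th layer about the input is at most $C\theta^L$, uniformly over inputs and directions and with no dependence on the width. Here $\theta$ is any number above an explicit constant $\lambda<1$ from mean-field signal propagation, and the network may be chaotic. The rate is sharp: the end-to-end strong data processing coefficient drops from one to zero at depth $\log d/\log(1/\lambda)$. The estimate controls moments of order proportional to $d$, and therefore survives training. Removing the contraction requires moving the law of the weights by order $Ld$ nats, and this order suffices. For Gaussian mixture data, we obtain generalization bounds whose feature-dependent term decays exponentially in depth at a width-free rate, over a range of depths in which the classes remain linearly separable.
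\end{abstract}

\section{Introduction}

Deep neural networks (DNNs) are often run with randomness in their hidden layers, through $\mathsf{Dropout}$ or injected noise. Such a network is a cascade of channels, each of which discards part of what the previous layer knew about the input. Information-theoretic generalization bounds \cite{XR,BZV} make this loss relevant to learning, since a readout can overfit a training sample only to the extent that the last layer distinguishes it from a fresh one. He and Goldfeld \cite{HG} made this quantitative. In their bounds, the mutual information between a sample and the learned parameters is multiplied by a product of strong data processing inequality (SDPI) coefficients, one for each layer.

For a layer of width $d$, those coefficients are $1-e^{-\Theta(d)}$. Their product is thus close to one unless the depth is exponential in the width. Accordingly, \cite{HG} asks for tighter coefficients, and leaves open how broadly deep and narrow networks generalize better. The aim of this work is to find the rate at which a stochastic network actually loses information, and the amount of training needed to change that rate.

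\subsection{Main Contributions}

Our main result (Theorem~\ref{thm:main}) is an SDPI for the whole network that does not degrade with the width. Draw the weights from the standard Gaussian initialization and reveal them to the observer. Then the Fisher information that layer $L$ carries about the input, at the worst input and in the worst direction, is at most $C\theta^L$ for every
\[
\theta>\lambda:=\max\{\chi_c,\chi_q^2\}.
\]
The numbers $\chi_c$ and $\chi_q$ are the slopes of the mean-field covariance and variance maps at their fixed points. Both are Gaussian integrals in at most two dimensions. No smallness of the weights is assumed. In particular, the result covers the chaotic regime, where every individual noise realization expands perturbations of the input.

We then show that $\lambda$ is the exact rate (Theorem~\ref{thm:cutoff}). The end-to-end Kullback--Leibler (KL) and total variation SDPI coefficients have a cutoff at depth $\log d/\log(1/\lambda)$. Before that depth, a simple test distinguishes two inputs almost perfectly. After it, no test distinguishes any two inputs, even with full knowledge of the weights. This replaces the depth $e^{\Theta(d)}$ required by layerwise coefficients with a logarithmic one, and identifies the constant.

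Theorem~\ref{thm:main} bounds moments of order proportional to $d$, which lets us pass to trained weights. Contraction persists until their law is at divergence of order $Ld$ from the initialization, and this order is optimal (Corollary~\ref{cor:trained} and Proposition~\ref{prop:highway}). The resulting generalization bound (Theorem~\ref{thm:gen}) allows an arbitrary trained readout. For Gaussian mixtures, its contraction factor is $C\theta^L$ times a penalty for training the hidden layers. In this regime the benefit of depth does not require a narrow network. We also specialize the bound to the Gibbs algorithm.

\subsection{Related Works}

Layerwise SDPIs go back to the study of noisy circuits and Bayesian networks \cite{ES,PW}, and were applied to noisy binary networks in \cite{ZZMW}. Generalization bounds containing products of per-layer factors appear in \cite{ZLT} and, with explicit factors, in \cite{HG}, which is the closest work to ours. The bounds of \cite{HG} hold for all weights. Proposition~\ref{prop:highway} shows that exponential depth is unavoidable at that level of generality.

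The slopes $\chi_q$ and $\chi_c$ come from mean-field signal propagation \cite{Poole,Schoenholz}. Schoenholz \emph{et al.} \cite{Schoenholz} introduced the associated depth scales, observed that $\mathsf{Dropout}$ keeps them finite, and proposed that they limit the flow of information. That theory tracks inner products of representations of fixed inputs. It does not control a general decoder that knows the weights. Fisher information was used to measure memory in linear recurrent networks in \cite{GHS}, and a mean-field calculation of decodable signal in chaotic ones appears in \cite{TA}. Formulas for the mutual information per neuron of random multilayer models are known \cite{Gabrie,CX}, for fixed depth and up to $o(d)$ errors. Recovery from the output of a known random ReLU network with noiseless hidden layers is studied in \cite{MP}.

Cutoff in depth was observed numerically in \cite{AK}. Avelin \cite{Avelin} proved it for supercritical noiseless tanh networks, at depth $\log d/\log(1/\chi_q^2)$ in our notation. That result concerns the law of the representation \emph{averaged} over the weights, which reduces to a scalar chain for the norm. It corresponds to the term $\chi_q^2$ in $\lambda$. The SDPI coefficient concerns the law \emph{given} the weights, which admits no such reduction.

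Our proof uses several known ideas. Gaussian conditioning is taken from \cite{Bolthausen,BM}, and its use for backpropagation from \cite{Yang}. Deducing conditional mixing from an averaged two-point motion is familiar from stochastic flows \cite{DKK}. One step is a simple instance of Cotlar--Stein almost orthogonality.

\subsection{Paper Outline}

Section~\ref{sec:setup} introduces the model and the rate $\lambda$. Section~\ref{sec:contraction} states the width-free SDPI and the cutoff, and examines Gaussian mixtures. Section~\ref{sec:gen} treats trained networks, generalization, and the Gibbs algorithm. Section~\ref{sec:conclusion} discusses limitations and open questions. The longer proofs are collected in the Appendix.

\section{Preliminaries and Problem Formulation}\label{sec:setup}

\subsection{Notation}

Logarithms are natural. We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_{\mathrm F}$ for the Frobenius norm, and $\odot$ for the entrywise product. For a real random variable $A$, let $[A]_p:=(\E|A|^p)^{1/p}$. The KL divergence, mutual information and 1-Wasserstein distance are $\sD_{\KL}$, $\sI$ and $\mathsf W_1$. The R\'enyi divergence of order two is $\sD_2(P\|Q):=\log\E_Q[(dP/dQ)^2]\ge \sD_{\KL}(P\|Q)$. The squared Hellinger distance $\sH^2(P,Q):=\int(\sqrt{dP}-\sqrt{dQ})^2$ and the total variation distance satisfy
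\begin{equation}\label{eq:TVH}
\TV^2\le 1-(1-\sH^2/2)^2\le \sH^2 .
\end{equation}

\subsection{Stochastic Network and Its Contraction Coefficients}

Fix an activation $\phi\in C^1(\R)$ with $|\phi|,|\phi'|\le B$, a noise level $\epsilon>0$, and a $\mathsf{Dropout}$ probability $\delta\in[0,1)$. Put $\kappa:=1-\delta$. The network of width $d$ and depth $L$ maps $T_0=x\in\R^d$ to $T_L$ by
\begin{equation}\label{eq:model}
G_l=W_lT_{l-1},\qquad T_l=E_l\odot\phi(G_l)+\epsilon Z_l,\qquad l=1,\dots,L,
\end{equation}
where all $E_l\sim\mathsf{Bern}(\kappa)^{\otimes d}$ and $Z_l\sim\cN(0,\bI_d)$ are independent. For $\delta=0$, this is the noisy DNN of \cite{HG}. Under the \emph{prior} $\pi$, the entries of $\bW=(W_1,\dots,W_L)$ are i.i.d.\ $\cN(0,\sigma^2/d)$, where $\sigma>0$ is arbitrary.

For fixed weights $\bw$, let $P_x^{\bw}$ be the law of $T_L$ and $p_x^{\bw}$ its density. The SDPI coefficient $\eta_{\KL}(\bw)$ of the channel $x\mapsto P^{\bw}_x$ is the supremum, over pairs of input laws, of the ratio of output to input KL divergence. Its total variation analogue is $\eta_{\TV}(\bw)=\sup_{x,x'}\TV(P^{\bw}_x,P^{\bw}_{x'})$. We bound two finer quantities:
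\begin{equation}
\Lambda(\bw):=\sup_{x\in\R^d}\bigg\|\int\frac{\nabla_xp^{\bw}_x(y)\,\nabla_xp^{\bw}_x(y)^\tp}{p^{\bw}_x(y)}\,dy\bigg\|,
\qquad
\Gamma(\bw):=\sup_{x\ne x'}\frac{\sH^2(P^{\bw}_x,P^{\bw}_{x'})}{\min\{\|x-x'\|^2,d\}} .
\end{equation}
The first is the largest Fisher information about the input. By \cite{OP}, every channel satisfies
\begin{equation}\label{eq:OP}
\tfrac12\sup_{x,x'}\sH^2(P_x,P_{x'})\le\eta_{\KL}\le\sup_{x,x'}\sH^2(P_x,P_{x'}).
\end{equation}
Together with \eqref{eq:TVH}, this gives
\begin{equation}\label{eq:etaGamma}
\max\{\eta_{\KL}(\bw),\eta_{\TV}(\bw)^2\}\le d\,\Gamma(\bw).
\end{equation}

\subsection{The Mean-Field Rate}

The \emph{variance map} is $\sV(q):=\sigma^2\big(\kappa\,\E[\phi(U)^2]+\epsilon^2\big)$, where $U\sim\cN(0,q)$. The following is assumed throughout.

\begin{assumption}[Stable variance]\label{ass}
The iterates $\sV^j(q)$ converge to the same point $q_*$ for every $q\ge0$, and $|\sV'(q_*)|<1$.
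\end{assumption}

This holds for all $\sigma,\epsilon,\delta$ when $\phi$ is a constant plus an odd function that is nondecreasing and concave on $[0,\infty)$. Examples are tanh, sigmoid, erf and arctan. Indeed, in that case $0\le q\sV'(q)<\sV(q)$, so $\sV$ is nondecreasing and $\sV(q)/q$ decreases strictly from $\infty$ to $0$.

The \emph{covariance map} is $\sC(c):=\sigma^2\kappa^2\,\E[\phi(U_1)\phi(U_2)]$, where $(U_1,U_2)$ is centered Gaussian with variances $q_*$ and covariance $c$. It has a unique fixed point $c_*$, which lies in $[0,q_*)$ (Lemma~\ref{lem:mf}). Taking $c=c_*$, define
\begin{equation}\label{eq:chi}
\chi_q:=\sV'(q_*)=\frac{\sigma^2\kappa}{q_*}\E[U_1\phi(U_1)\phi'(U_1)],\qquad
\chi_c:=\sC'(c_*)=\sigma^2\kappa^2\,\E[\phi'(U_1)\phi'(U_2)],
\end{equation}
and $\lambda:=\max\{\chi_c,\chi_q^2\}$. Lemma~\ref{lem:mf} shows that $0\le\chi_c<1$, so that $\lambda<1$.

\section{Width-Free Contraction}\label{sec:contraction}

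\subsection{End-to-End SDPI}

\begin{theorem}[Width-free SDPI]\label{thm:main}
For every $\theta\in(\lambda,1)$ there are $\beta\in(0,1]$, $C<\infty$ and $d_0\ge 3/\beta$, depending only on $(\theta,\phi,\sigma,\epsilon,\delta)$, such that for all $d\ge d_0$, all $L\ge1$, and $\bW\sim\pi$,
\begin{equation}
[\Lambda(\bW)]_{\beta d}\le C\theta^L\qquad\text{and}\qquad[\Gamma(\bW)]_{\beta d}\le C\theta^L .
\end{equation}
In particular, for every $t\ge0$, we have $\eta_{\KL}(\bW)\le Cd\,\theta^Le^{t}$ with probability at least $1-e^{-\beta dt}$.
\end{theorem}

In terms of Fisher information, the network is therefore no more informative than a Gaussian channel with signal-to-noise ratio of order $\theta^L$. For instance, if $X\sim\cN(\mu,\bI_d)$ is independent of $\bW$, the Gaussian log-Sobolev inequality gives $\sI(X;T_L|\bW)\le\frac d2\E[\Lambda(\bW)]\le Cd\,\theta^L$.

The proof, given in Appendices~\ref{app:replica} and~\ref{app:main}, follows the likelihood of an output backward through the network. Its log-gradient is a posterior average of backpropagated vectors. These vectors may be exponentially long, but the squared norm of their average involves only inner products between two independent noise realizations. We show that those inner products decay at rate $\lambda$ in $L^p$, with $p=\beta d$.

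Three further steps complete the argument. First, in $L^p$ a density bounded by $e^{O(p)}$ costs only a constant factor. This lets us replace the posterior by the prior, and take the supremum over inputs, provided the log-likelihood varies by at most $p$. Second, the actual log-likelihood varies by much more than $p$. We truncate it below its maximum and show that a bounded number of layers reduces the variation by $p/2$, with overwhelming probability. This bounds the trace of the Fisher matrix. Third, at most $p$ eigenvalues exceed $1/p$ times the trace. A union bound over their eigenspace again costs a constant, and gives the operator norm.

\subsection{Cutoff at Logarithmic Depth}

\begin{theorem}[Cutoff of the SDPI coefficient]\label{thm:cutoff}
Suppose $\lambda>0$, let $\xi:=1/\log(1/\lambda)$, and fix $\zeta\in(0,1)$. Let $d\to\infty$ with $L=L(d)$ and $\bW\sim\pi$. Then both $\eta_{\KL}(\bW)$ and $\eta_{\TV}(\bW)$ converge in probability to
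\begin{equation}
\begin{cases}1,&\text{if } L\le(1-\zeta)\,\xi\log d,\\ 0,&\text{if } L\ge(1+\zeta)\,\xi\log d.\end{cases}
\end{equation}
Consequently, Theorem~\ref{thm:main} fails for every $\theta<\lambda$.
\end{theorem}

The proof is in Appendix~\ref{app:lower}. The two terms of $\lambda$ correspond to two tests. A linear test detects the direction of the input while $d\chi_c^L$ is polynomially large, and the norm of $T_L$ detects its length while $d\chi_q^{2L}$ is polynomially large. To leading order in depth, no other test and no adversarial choice of inputs does better.

\begin{example}[A chaotic network]
Let $\phi(z)=\operatorname{erf}(z/\sqrt2)$ and $\delta=0$. Then $c_*=0$ and
\[
q_*=\sigma^2\Big(\frac2\pi\arcsin\frac{q_*}{1+q_*}+\epsilon^2\Big),\qquad
\lambda=\chi_c=\frac{2\sigma^2}{\pi(1+q_*)},\qquad \chi_q=\frac{\chi_c}{\sqrt{1+2q_*}} .
\]
As $\sigma\to\infty$, we get $\lambda\to2/(\pi(1+\epsilon^2))$. Thus, for any $\epsilon>0$ and large $\sigma$, the cutoff occurs before depth $2.22\log d$. Meanwhile, the mean squared gain of one layer along a fixed noise realization, $\sigma^2\E[\phi'(U_1)^2]=2\sigma^2/(\pi\sqrt{1+2q_*})$, tends to infinity. Bounds based on products of layer Lipschitz constants grow exponentially here.
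\end{example}

\begin{remark}[Additive noise is needed]
Let $\epsilon=0$ and $\phi=\tanh$. The input $0$ always gives $T_L=0$. For almost all weights, a fixed input $x\ne0$ gives $T_L=0$ only when some layer is dropped entirely. Hence $\eta_{\TV}=(1-\delta^d)^L$, which is the product of $\mathsf{Dropout}$ coefficients in \cite{HG}. That product is exact in infinite precision, but any fixed $\epsilon>0$ reduces the forgetting depth from order $\delta^{-d}$ to $\xi\log d$.
\end{remark}

\subsection{Case Study: Binary Gaussian Mixtures}

The next result, also proven in Appendix~\ref{app:lower}, shows that class information remains linearly accessible while the contraction takes place.

\begin{proposition}[Linear separability]\label{prop:sep}
Suppose $\chi_c>0$. Let $P_{X|Y=y}=\cN(\mu_y,\sigma_0^2\bI_d)$ for $y\in\{1,2\}$, with $\|\mu_y\|^2=d$ and $\langle\mu_1,\mu_2\rangle=td$. Here $\sigma_0\ge0$ and $t\in[-1,1)$ are fixed, and $t=-1$ is allowed only if $\phi$ is not even. Fix $\zeta\in(0,1)$ and let $L\le(1-\zeta)\log d/\log(1/\chi_c)$. Then, for $\bW\sim\pi$, there is an affine classifier of $T_L$, depending on $\bW$, whose error on each class tends to zero in probability as $d\to\infty$.
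\end{proposition}

\section{Generalization Bounds for Trained Networks}\label{sec:gen}

\subsection{Contraction After Training}

Fix $\theta\in(\lambda,1)$, take $\beta,C,d_0$ from Theorem~\ref{thm:main}, and let $d\ge d_0$. Proofs omitted in this section appear in Appendix~\ref{app:gen}.

\begin{corollary}[SDPI for trained weights]\label{cor:trained}
For every law $P_{\bW}$ of the weights,
\begin{equation}
\E[\log\Gamma(\bW)]\le\log(C\theta^L)+\frac{\sD_{\KL}(P_{\bW}\|\pi)}{\beta d},
\qquad
\E[\Gamma(\bW)]\le\Gamma_*:=C\theta^L\exp\Big(\frac{\sD_2(P_{\bW}\|\pi)}{\beta d}\Big).
\end{equation}
\end{corollary}

Cancelling the contraction thus costs order $d$ nats per layer. As an illustration, suppose that any procedure moves an initialization $\bW^0\sim\pi$ by $\boldsymbol\Delta$, with $\sum_l\|\Delta_l\|_{\mathrm F}^2\le r^2$. Suppose it releases $\sqrt{1-s}\,(\bW^0+\boldsymbol\Delta)+\sqrt s\,\bW'$, where $\bW'\sim\pi$ is independent and $s\in(0,1)$. Comparing with $\boldsymbol\Delta=0$, data processing gives $\sD_2(P_{\bW}\|\pi)\le dr^2/(s\sigma^2)$. The penalty in $\Gamma_*$ is then independent of the width.

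The total cost $Ld$ has the right order, as a repetition code shows.

\begin{proposition}[Order $Ld$ nats suffice]\label{prop:highway}
Suppose that $\phi$ has different limits at $\pm\infty$. Let $d$ be large and even, and let $v\in\{\pm1\}^d$ have zero sum. There are constants $b,c,C'>0$ and a law $P_{\bW}$ with $\sD_2(P_{\bW}\|\pi)\le C'Ld$ such that, on input $\pm bv$, the sign of $\langle v,T_L\rangle$ is $\pm$ with probability at least $1-Le^{-cd}$. In particular, $\E[\eta_{\TV}(\bW)]\ge1-2Le^{-cd}$.
\end{proposition}

\subsection{Generalization Bound}

Let $D_n=\{(X_i,Y_i)\}_{i=1}^n$ be i.i.d.\ from $P_{X,Y}$, with labels in $\{1,\dots,K\}$. A learning algorithm outputs $\Theta=(\bW,\Upsilon)$, where $\Upsilon$ parametrizes a readout of unrestricted capacity. Let $P_{\bW}$ be the marginal law of the output weights. The loss is averaged over the network noise:
\[
\ell(\Theta,x,y)=\int\tilde\ell(\Upsilon,t,y)\,P_x^{\bW}(dt),\qquad 0\le\tilde\ell\le1 .
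\]
With $(X,Y)$ a fresh sample, the empirical risk is $\mathcal L_{\mathsf E}(\Theta,D_n):=\frac1n\sum_i\ell(\Theta,X_i,Y_i)$, and $\gen:=\E[\ell(\Theta,X,Y)-\mathcal L_{\mathsf E}(\Theta,D_n)]$.

\begin{theorem}[Generalization via end-to-end contraction]\label{thm:gen}
For every algorithm and every data distribution, with $\tau=d/4$,
\begin{equation}\label{eq:gen}
|\gen|\le\min\bigg\{\frac12\sqrt{\frac Kn},\ \frac1n\sum_{i=1}^n\sqrt{\frac{\sI(Y_i;\Theta)}2}\bigg\}
+\frac1n\sum_{i=1}^n\sqrt{\Gamma_*\min\big\{d,\ 2\tau\,\sI(X_i;\Theta|Y_i)\big\}} .
\end{equation}
If every $Q=P_{X|Y=y}$ satisfies $\mathsf W_1(P,Q)^2\le2\sigma_0^2\,\sD_{\KL}(P\|Q)$ for all $P$, then \eqref{eq:gen} also holds with $\tau=\sigma_0^2$.
\end{theorem}

The transport condition holds for $Q=\cN(\mu,\sigma_0^2\bI_d)$ \cite{Talagrand}. As in \cite{HG}, the label term is separated because the label does not pass through the network. In the feature term, the product $(1-e^{-\Theta(d)})^L$ of \cite{HG} is replaced by $4\tau\Gamma_*$.

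Consider the mixture of Proposition~\ref{prop:sep}, with $\lambda=\chi_c$ and only the readout trained. At depth $(1-\zeta)\xi\log d$, the mutual information in the feature term is multiplied by at most $d^{-1+\zeta+o(1)}$, while an accurate affine readout still exists. Much greater depth is not useful. Comparing each input with a fixed one shows that every readout has test accuracy at most
\begin{equation}\label{eq:acc}
\max_yP_Y(y)+\E[\eta_{\TV}(\bW)]\le\max_yP_Y(y)+\sqrt{d\,\Gamma_*}.
\end{equation}

\subsection{Application to the Gibbs Algorithm}

The Gibbs algorithm with inverse temperature $\alpha$ draws $\Theta$ with density proportional to $\exp(-\alpha\mathcal L_{\mathsf E}(\Theta,D_n))$ with respect to $\pi\otimes\pi'$. Here $\pi'$ is any prior on the readout, and all layers are trained.

\begin{proposition}[Gibbs algorithm]\label{prop:gibbs}
With $\tau$ as in Theorem~\ref{thm:gen}, the Gibbs algorithm satisfies $\Gamma_*\le C\theta^Le^{\alpha/(\beta d)}$ and
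\begin{equation}
|\gen|\le\min\bigg\{\frac12\sqrt{\frac Kn},\frac{\alpha}{4n}\bigg\}+\frac{\alpha}{2n}\sqrt{C\tau\,\theta^L e^{\alpha/(\beta d)}} .
\end{equation}
\end{proposition}

Take Gaussian classes and $\alpha=n$, with $n$ proportional to $d\to\infty$. The bound is then $O(\theta^{L/2})+o(1)$, whereas the Gibbs bound of \cite{HG} tends to $1/4$ at every subexponential depth.

We also learn which temperatures allow a very deep network to fit data. If $\alpha\le cLd$ for a small enough $c$ and $L/\log d\to\infty$, then \eqref{eq:acc} shows that the Gibbs predictor asymptotically does no better than a constant one, on any distribution. Conversely, the Gibbs law minimizes $\E_P[\mathcal L_{\mathsf E}]+\sD_{\KL}(P\|\pi\otimes\pi')/\alpha$ over $P$. On the two-point task of Proposition~\ref{prop:highway}, with the sign readout fixed, its expected training error is thus at most $Le^{-cd}+C'Ld/\alpha$.

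\begin{proof}[Proof of Proposition~\ref{prop:gibbs}]
The Gibbs density is at most $e^\alpha$, so $\sD_2(P_{\bW}\|\pi)\le\alpha$. The Gibbs law is an exponential tilt, by a function with range at most $\alpha/n$, of the law obtained by deleting the $i$th loss term. Their KL divergence is therefore at most $\alpha^2/(8n^2)$, which gives $\sI(X_i,Y_i;\Theta)\le\alpha^2/(8n^2)$, as in \cite{RRTWX}. Insert both bounds in \eqref{eq:gen}.
\end{proof}

\section{Concluding Remarks}\label{sec:conclusion}

We determined the rate at which a stochastic network with Gaussian weights loses information about its input. The rate does not depend on the width, and it yields a cutoff at depth $\xi\log d$. Weights that preserve information for exponentially many layers exist, but reaching them takes order $Ld$ nats. Below that budget, the contraction enters generalization bounds as an exponential factor in depth.

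Several limitations remain. The rate $\lambda$ is explicit, but $\beta$, $C$ and $d_0$ are not optimized and may be poor when $\epsilon$ is small or $\theta$ is close to $\lambda$. The noise must be present at test time. Our proofs do not cover ReLU, $\mathsf{DropConnect}$, or residual connections. We have shown sharpness for the SDPI, but not for the generalization bound derived from it. Finally, it would be interesting to find the width of the cutoff window, and to know whether contraction holds uniformly over a neighborhood of the initialization. The latter would cover gradient descent without added weight noise.

\appendix

Below, $C,c>0$ are constants that may change from line to line. They depend only on the fixed parameters, never on $d$, the depth, or the input, and $d$ is assumed large. We use Bernstein's inequality, the Hanson--Wright inequality, and the standard net bounds from \cite{Vershynin}. A matrix $W$ with i.i.d.\ $\cN(0,\sigma^2/d)$ entries satisfies $\PP(\|W\|>\sigma(2+t))\le e^{-dt^2/2}$, and hence
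\begin{equation}\label{eq:opnorm}
\big[\|W\|\big]_{4d}\le C .
\end{equation}
We also use the following fact, which is seen by choosing an adapted norm.

\smallskip
\noindent\textbf{(SR)} If a matrix $M$ has spectral radius less than $\varrho$, then every product of $j$ matrices from a small enough neighborhood of $M$ has norm at most $C\varrho^j$.

\subsection{The Mean-Field Recursion}

For a positive semidefinite $2\times2$ matrix $\Sigma$, let $\Phi(\Sigma):=\sigma^2\E[TT^\tp]$. Here $T=E\odot\phi(U)+\epsilon Z\in\R^2$, with $U\sim\cN(0,\Sigma)$, $E\sim\mathsf{Bern}(\kappa)^{\otimes2}$ and $Z\sim\cN(0,\bI_2)$ independent. The map $\Phi$ is continuous, and it is smooth on positive definite matrices because the Gaussian density is. It takes values in the compact set
\[
\cS_0:=\{\Sigma:\ \sigma^2\epsilon^2\bI_2\preceq\Sigma\preceq\sigma^2(2B^2+\epsilon^2)\bI_2\}.
\]
Let $\Sigma_*$ have diagonal entries $q_*$ and off-diagonal entries $c_*$.

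\begin{lemma}\label{lem:mf}
The map $\sC$ has a unique fixed point $c_*$, with $0\le c_*<q_*$ and $0\le\chi_c<1$. Moreover, $\Phi^j\to\Sigma_*$ uniformly. On each compact set of positive definite matrices, the first two derivatives of $\Phi^j$ are bounded uniformly in $j$.
\end{lemma}

\begin{proof}
The Hermite expansion of $\phi$ gives $\sC(c)=\sum_{i\ge0}b_ic^i$ on $[-q_*,q_*]$, with $b_i\ge0$. It also gives the formula for $\sC'$ in \eqref{eq:chi}. Since $\sC(0)\ge0$ and $\sC(q_*)\le q_*-\sigma^2\epsilon^2$, there is a fixed point $c_*\in[0,q_*)$. For $|c|\le q_*$ we have $|c^i-c_*^i|\le|c-c_*|(q_*^i-c_*^i)/(q_*-c_*)$. Hence
\begin{equation}\label{eq:Ccontr}
|\sC(c)-c_*|\le r|c-c_*|,\qquad r:=\frac{\sC(q_*)-c_*}{q_*-c_*}<1 .
\end{equation}
This proves the first claim.

The diagonal entries of $\Phi^j(\Sigma)$ evolve by $\sV$ and lie in a compact interval after one step. By Assumption~\ref{ass}, every orbit enters a neighborhood of $q_*$ that $\sV$ contracts. By compactness, the diagonal entries converge uniformly. Now compare $\Phi^j(\Sigma)$ with the matrix having diagonal $q_*$ and the same correlation coefficient. Uniform continuity and \eqref{eq:Ccontr} show that the off-diagonal entries satisfy $|c_{j+1}-c_*|\le r|c_j-c_*|+o(1)$, uniformly in $\Sigma$. Thus $\Phi^j\to\Sigma_*$ uniformly.

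The derivative $D\Phi(\Sigma_*)$ is triangular with diagonal $(\chi_q,\chi_q,\chi_c)$. By uniform convergence and (SR), $\|D\Phi^j\|\le C\varrho^j$ on compact sets, for some $\varrho<1$. The chain rule then gives $\|D^2\Phi^j\|\le C\sum_{i<j}\varrho^{j-1-i}\varrho^{2i}\le C$.
\end{proof}

\subsection{Backpropagation Through Two Noise Realizations}\label{app:replica}

Fix $\lambda<\vartheta<\theta<1$. Consider a block of $k$ layers with weights $W_1,\dots,W_k$ drawn from the prior. Run two \emph{replicas} $a\in\{1,2\}$ with these weights and independent noise, from the same preactivation $G_0^1=G_0^2=g$. For $0\le l<k$, set
\[
T_l^a=E_l^a\odot\phi(G_l^a)+\epsilon Z_l^a,\qquad G_{l+1}^a=W_{l+1}T_l^a,\qquad \bD_l^a=\diag\big(E_l^a\odot\phi'(G_l^a)\big).
\]
The Jacobian of $G_k^a$ in $g$ is $J^a=W_k\bD^a_{k-1}\cdots W_1\bD^a_0$. Let $S:=J^1(J^2)^\tp$, and let $\cF$ be generated by all the variables $E_l^a,Z_l^a,G_{l+1}^a$.

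\begin{lemma}\label{lem:replica}
There are $k\in\mathbb N$ and $\beta\in(0,1]$ such that the following holds for all large $d$, with $p:=\beta d$. For every $g\in\R^d$ there is an $\cF$-measurable $\Psi\ge0$ with $\E\Psi\le(\vartheta^k/162)^p$ such that, almost surely,
\begin{equation}\label{eq:replica}
\E\big[|\langle v^1,Sv^2\rangle|^p\,\big|\,\cF\big]\le\Psi\,\|v^1\|^p\|v^2\|^p\qquad\text{for all }v^1,v^2\in\R^d .
\end{equation}
\end{lemma}

This is a statement about the conditional law of $S$. It therefore applies to vectors that depend on $\cF$ and on randomness independent of the block.

\begin{proof}
Fix $\rho\in(\lambda,\vartheta)$. In this proof, $C$ and $k_0$ do not depend on $k$, while $C_k$ and $c_k$ may. No constant depends on $g$.

\emph{Step 1: the forward pass.} Let $\bG_l=[G_l^1,G_l^2]$ and $\bT_l=[T_l^1,T_l^2]$, both in $\R^{d\times2}$. Define
\[
\Sigma_{l+1}=\frac{\sigma^2}d\bT_l^\tp\bT_l,\qquad s_l=\frac{\sigma^2}d\tr(\bD^1_l\bD^2_l),\qquad N_l^a=\frac{\sigma^2}d\bG_l^\tp\bD_l^a\bT_l,\qquad M_l^a=N_l^a\Sigma_{l+1}^{-1}.
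\]
For $l\ge1$, given the preceding layers, the rows of $\bG_l$ are i.i.d.\ $\cN(0,\Sigma_l)$. The conditional means of $\Sigma_{l+1}$, $s_l$ and $N^a_l$ are therefore continuous functions of $\Sigma_l$. We denote them by $\Phi(\Sigma_l)$, $s(\Sigma_l)$ and $N^a(\Sigma_l)$.

By \eqref{eq:chi}, $s(\Sigma_*)=\chi_c$. With $U\sim\cN(0,\Sigma_*)$, the columns of $\Sigma_*^{-1}N^1(\Sigma_*)$ are
\[
\sigma^2\kappa\,\Sigma_*^{-1}\E[U\phi'(U_1)\phi(U_1)]\qquad\text{and}\qquad\sigma^2\kappa^2\,\Sigma_*^{-1}\E[U\phi'(U_1)\phi(U_2)] .
\]
The first equals $(\chi_q,0)^\tp$, because $\Sigma_*^{-1}\E[U|U_1]=(U_1/q_*,0)^\tp$. The second has second entry $\chi_c$, by Gaussian integration by parts in $U_2$. Hence $M^1_*:=N^1(\Sigma_*)\Sigma_*^{-1}$ has eigenvalues $\chi_q$ and $\chi_c$. By symmetry, so does $M_*^2:=N^2(\Sigma_*)\Sigma_*^{-1}$. Both spectral radii are at most $\sqrt\lambda<\sqrt\rho$. Let $\mathcal U^a$ be the neighborhood of $M^a_*$ given by (SR) with $\varrho=\sqrt\rho$.

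Let $\cS$ be a compact neighborhood of $\cS_0$ within the positive definite matrices. Let $\cG\in\cF$ be the event that
\[
\Sigma_l\in\cS,\ \ \|\bG_l\|_{\mathrm F}\le C\sqrt d\quad(1\le l\le k),\qquad\quad M_l^a\in\mathcal U^a,\ \ |s_l|\le\rho\quad(k_0\le l<k,\ a=1,2).
\]
We claim that $\PP(\cG^c)\le e^{-c_kd}$ for suitable $C$ and $k_0\ge1$. The matrix $\Sigma_1$ is an average of $d$ independent, uniformly sub-exponential terms, and $\E\Sigma_1\in\cS_0$ for every $g$. Given the preceding layers, if $\Sigma_l\in\cS$, then $\Sigma_{l+1}$, $s_l$, $N_l^a$ and $\|\bG_l\|^2_{\mathrm F}/d$ are also such averages. By Bernstein's inequality, all these quantities are within any prescribed tolerance of their conditional means, outside an event of probability $e^{-c_kd}$. Choosing the tolerance small in terms of $k$ makes every $\Sigma_l$ as close as we wish to $\Phi^{l-1}(\E\Sigma_1)$. By Lemma~\ref{lem:mf}, the latter is as close as we wish to $\Sigma_*$ for $l\ge k_0$. The claim follows by continuity.

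On $\cG$, all $|s_l|$, and all $\|M^a_l\|$ with $l\ge1$, are at most $C$. At most $k_0$ indices are exceptional. Therefore
\begin{equation}\label{eq:products}
\|M^a_l\cdots M^a_{l+j-1}\|\le C\rho^{j/2}\quad(l\ge1,\ l+j\le k),\qquad|s_0\cdots s_{j-1}|\le C\rho^j\quad(j\le k).
\end{equation}

\emph{Step 2: the backward pass.} Almost surely, $\bT_l$ has rank two. Let $\Pi_l$ project onto the orthogonal complement of its columns. The matrix $W_{l+1}$ is independent of $\bT_l$, and the later forward variables depend on it only through $W_{l+1}\bT_l$. Hence, given $\cF$, the weights are jointly distributed as
\[
W_{l+1}=\bG_{l+1}(\bT_l^\tp\bT_l)^{-1}\bT_l^\tp+\widetilde W_{l+1}\Pi_l,\qquad0\le l<k,
\]
where the $\widetilde W_{l+1}$ are fresh independent copies. Work under this conditional law, on $\cG$.

Let $v^1,v^2$ be unit vectors. Put $v^a_k=v^a$ and $v_l^a=\bD_l^aW_{l+1}^\tp v_{l+1}^a$, so that $\langle v^1,Sv^2\rangle=\langle v_0^1,v_0^2\rangle$. With $h_l^a:=\bG_l^\tp v_l^a/\sqrt d\in\R^2$, we have
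\[
v_l^a=\bD_l^a(r_l^a+\Pi_lz_l^a),\qquad r_l^a:=\frac{\sigma^2}{\sqrt d}\bT_l\Sigma_{l+1}^{-1}h_{l+1}^a,\qquad z_l^a:=\widetilde W_{l+1}^\tp v_{l+1}^a .
\]
Note that $\|r_l^a\|^2=\sigma^2\langle h^a_{l+1},\Sigma_{l+1}^{-1}h^a_{l+1}\rangle\le C\|h_{l+1}^a\|^2$. Also $\|W_{l+1}\|\le C+\|\widetilde W_{l+1}\|$, so all $\|v^a_l\|\le C_k$ outside an event of probability $e^{-c_kd}$.

Given $\widetilde W_{l+2},\dots,\widetilde W_k$, the $d$ coordinate pairs of $(z_l^1,z_l^2)$ are i.i.d.\ centered Gaussian, with covariances $\frac{\sigma^2}d\langle v_{l+1}^a,v_{l+1}^{a'}\rangle$. Suppose $\|v^a_{l+1}\|\le C_k$. Then the linear forms
\[
d^{-1/2}\,\bG_l^\tp\bD^a_l\Pi_lz_l^a\quad(l\ge1),\qquad\langle r_l^a,\bD_l^1\bD_l^2\Pi_lz_l^{a'}\rangle
\]
are centered Gaussian, with variances at most $C_k/d$. The bilinear form $\langle z_l^1,\Pi_l\bD_l^1\bD_l^2\Pi_lz_l^2\rangle$ has mean $(s_l+O(1/d))\langle v^1_{l+1},v^2_{l+1}\rangle$. It is a quadratic form in $2d$ standard Gaussians whose matrix has norm at most $C_k/d$. We apply Gaussian tail bounds and the Hanson--Wright inequality. Outside an event of probability $e^{-c_kd}$, they give
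\begin{align*}
\|h_l^a-M_l^ah_{l+1}^a\|&\le\rho^k&&(1\le l<k),\\
|\langle v_l^1,v_l^2\rangle|&\le|s_l|\,|\langle v_{l+1}^1,v_{l+1}^2\rangle|+C\|h_{l+1}^1\|\|h_{l+1}^2\|+\rho^k&&(0\le l<k).
\end{align*}
Since $\|h_k^a\|\le C$, the first line and \eqref{eq:products} give $\|h_l^a\|\le C\rho^{(k-l)/2}$. The second line then gives
\[
|\langle v_0^1,v_0^2\rangle|\le C\rho^k+C\sum_{l<k}\rho^l\rho^{k-l}\le Ck\rho^k .
\]

\emph{Step 3: moments.} Fix $k$ so large that $Ck\rho^k\le\gamma:=\vartheta^k/324$. By Step~2 and the Cauchy--Schwarz inequality, \eqref{eq:replica} holds with
\[
\Psi:=\gamma^p+\E\big[\|S\|^{2p}\,\big|\,\cF\big]^{1/2}\big(\mathbf 1_{\cG^c}+e^{-c_kd}\big)^{1/2}.
\]
Since $\|S\|\le\prod_l(B\|W_l\|)^2$ and $p\le d$, \eqref{eq:opnorm} yields $\E\Psi\le\gamma^p+C^{kp}(2e^{-c_kd})^{1/2}$. For small $\beta$ and large $d$, this is at most $2\gamma^p\le(2\gamma)^p$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

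Fix $k$, $\beta$ and $p=\beta d\ge3$ as in Lemma~\ref{lem:replica}. Constants may now depend on $k$ and $\beta$. In particular, a factor $C^d$ may be written as $C^p$. We write $\E_\circ$ for expectation over the network noise alone.

Let $t\mapsto\psi_t(g)$ be the density of $T=E\odot\phi(g)+\epsilon Z\in\R^d$. If $\varphi_\epsilon$ is the $\cN(0,\epsilon^2)$ density, then
\begin{equation}\label{eq:dom}
\psi_t(g)\le\bar\psi(t):=\prod_{i=1}^d\sup_{|s|\le B}\varphi_\epsilon(t_i-s),\qquad\int\bar\psi=\Big(1+\frac{2B}{\epsilon\sqrt{2\pi}}\Big)^d\le C^p .
\end{equation}
For a measurable $f:\R^d\to(0,\infty)$ bounded away from $0$ and $\infty$, define
\[
\sK_Wf(g):=\E_\circ f(WT)=\int f(Wt)\psi_t(g)\,dt,\qquad \osc(f):=\log\frac{\sup f}{\inf f},
\]
and, if $f\in C^1$, let $\lip(f):=\sup_g\|\nabla\log f(g)\|$. The function $\sK_Wf$ is always $C^1$, and
\begin{align}
\osc(\sK_Wf)&\le\osc(f),\qquad\lip(\sK_Wf)^2\le2B^2\epsilon^{-2}\osc(f),\label{eq:smooth}\\
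\osc(\sK_Wf)&\le2B\sqrt d\,\|W\|\lip(f).\label{eq:osclip}
\end{align}
The first bound holds because $\sK_W$ averages. For the second, let $\bD=\diag(E\odot\phi'(g))$ and $w=f(WT)/\sK_Wf(g)$. Then $\nabla\log\sK_Wf(g)=\epsilon^{-1}\E_\circ[w\bD Z]$. Every unit projection of $\bD Z$ is centered and $B$-sub-Gaussian, and $\E_\circ[w\log w]\le\osc(f)$. The Donsker--Varadhan inequality now gives the bound. For \eqref{eq:osclip}, use the same noise at $g$ and $g'$, so that $\|T-T'\|\le2B\sqrt d$.

Let $F_m:=\sK_{W_1}\cdots\sK_{W_m}f$, with weights from the prior. In law, $F_{m+j}$ is obtained from $F_m$ by applying $j$ further independent layers. Call $f$ \emph{flat} if $\osc(f)\le p$. By \eqref{eq:smooth}, flatness passes from $f$ to every $F_m$.

\begin{lemma}[Flat functions]\label{lem:flat}
If $f\in C^1$ is flat and $\lip(f)<\infty$, then $[\lip(F_m)^2]_p\le C\vartheta^m\lip(f)^2$ for all $m\ge0$.
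\end{lemma}

\begin{proof}
Let $u=\nabla\log F_m$ and $a_m:=\sup_g\big[\|u(g)\|^2\big]_p$. Apply an independent block of $k$ layers to $F_m$, and fix $g$. Differentiating under the expectation gives
\[
\nabla\log F_{m+k}(g)=\E_\circ\big[w^a(J^a)^\tp u(G_k^a)\big],\qquad w^a:=\frac{F_m(G^a_k)}{F_{m+k}(g)} .
\]
Here $\E_\circ w^a=1$, and $w^a\le e^p$ by flatness. The replicas are independent under $\E_\circ$, so Jensen's inequality gives
\[
\|\nabla\log F_{m+k}(g)\|^{2p}=\big(\E_\circ\big[w^1w^2\langle u(G_k^1),Su(G_k^2)\rangle\big]\big)^p\le e^{2p}\,\E_\circ\big|\langle u(G_k^1),Su(G_k^2)\rangle\big|^p .
\]
Take expectations and apply Lemma~\ref{lem:replica} given $(\cF,F_m)$. The result is at most $e^{2p}\E[\Psi\|u(G_k^1)\|^p\|u(G_k^2)\|^p]$. The function $u$ is independent of $(\Psi,G_k^1,G_k^2)$. Integrating over $u$ first and using Cauchy--Schwarz bounds this by $e^{2p}a_m^p\,\E\Psi$. Since $e^2<162$,
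\begin{equation}\label{eq:block}
a_{m+k}\le\vartheta^ka_m .
\end{equation}
For a single added layer $W$, the same gradient formula, Jensen's inequality and \eqref{eq:dom} give
\[
\lip(\sK_WF_m)^{2p}\le(B\|W\|)^{2p}e^p\int\|u(Wt)\|^{2p}\bar\psi(t)\,dt .
\]
Integrate over $u$ and then over $W$. By \eqref{eq:opnorm} and \eqref{eq:dom}, we get $a_{m+1}\le[\lip(F_{m+1})^2]_p\le Ca_m$. For $m\ge1$, write $m=jk+i$ with $1\le i\le k$. Use \eqref{eq:block} $j$ times and the single-layer bound $i$ times. The case $m=0$ is trivial.
\end{proof}

\begin{lemma}[General functions]\label{lem:general}
If $\osc(f)<\infty$, then $[\lip(F_m)^2]_p\le C^{1+\osc(f)/p}\,d\,\theta^m$ for all $m\ge1$.
\end{lemma}

\begin{proof}
First let $f$ be flat. Applying \eqref{eq:smooth} to one layer and Lemma~\ref{lem:flat} to the rest gives
\begin{equation}\label{eq:flatbound}
[\lip(F_m)^2]_p\le Cp\,\vartheta^m\qquad(m\ge1).
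\end{equation}
By \eqref{eq:osclip} and independence, $[\osc(F_m)^2]_p\le Cdp\,\vartheta^m$ for $m\ge2$. Since $d/p=1/\beta$ and $\vartheta<\theta$, Markov's inequality gives a constant $k'$ such that every flat $f$ satisfies
\begin{equation}\label{eq:flatten}
\PP\big(\osc(F_{k'})>p/4\big)\le(C\vartheta^{k'})^p\le\tfrac12\theta^{k'p}.
\end{equation}

Let $\mathcal O_j:=\{f:\osc(f)\le(1+j/2)p\}$. Take $f\in\mathcal O_j$ with $j\ge1$, normalized so that $\sup f=1$. The truncation $\tilde f:=\max\{f,e^{-p}\}$ is flat. Let $\widetilde F_{k'}$ be its image under the same $k'$ layers. Then
\[
\widetilde F_{k'}-e^{-p}\le F_{k'}\le\widetilde F_{k'}\le1 .
\]
On the event $\osc(\widetilde F_{k'})\le p/4$, there are two cases.
\begin{itemize}
\item If $\sup\widetilde F_{k'}\le e^{-p/2}$, then $\sup F_{k'}\le e^{-p/2}$, while $\inf F_{k'}\ge\inf f$. Thus $\osc(F_{k'})\le\osc(f)-p/2$.
\item Otherwise $\inf\widetilde F_{k'}\ge e^{-3p/4}$. Then $F_{k'}\ge e^{-3p/4}-e^{-p}\ge e^{-p}$, because $p\ge3$. Thus $F_{k'}$ is flat.
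\end{itemize}
By \eqref{eq:flatten}, $F_{k'}\in\mathcal O_{j-1}$ with probability at least $1-\frac12\theta^{k'p}$. In addition, $F_{k'}\in\mathcal O_j$ always.

Let $b_j(m):=\sup_{f\in\mathcal O_j}\E[\lip(F_m)^{2p}]/(d\theta^m)^p$. Conditioning on $F_{k'}$ gives
\[
b_j(m+k')\le\theta^{-k'p}\,b_{j-1}(m)+\tfrac12b_j(m)\qquad(j,m\ge1).
\]
By \eqref{eq:flatbound}, $b_0(m)\le C^p$ for all $m\ge1$. By \eqref{eq:smooth}, $b_j(m)\le(C(j+1))^p$ for $1\le m\le k'$. Choose a constant $H\ge2\theta^{-k'}$ so that $b_j(m)\le H^{(j+1)p}$ in these base cases. The recursion preserves this bound, so it holds for all $j\ge0$ and $m\ge1$. Take $j=\lceil2\osc(f)/p\rceil$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $F_{y,m}:=\sK_{W_1}\cdots\sK_{W_m}\psi_y$. Then $y\mapsto F_{y,m}(g)$ is the output density when a preactivation $g$ is followed by $m$ more weight matrices. It is at most $\bar\psi(y)$. Its Fisher matrix is
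\[
\cI_m(g):=\int\frac{\nabla F_{y,m}(g)\nabla F_{y,m}(g)^\tp}{F_{y,m}(g)}\,dy .
\]
We have $\cI_0\preceq B^2\epsilon^{-2}\bI_d$, since the score is $\epsilon^{-1}\E_\circ[\bD Z|T]$. Suppose $j$ further layers are applied, with final preactivation $G_j$ and Jacobian $J$. Applying Cauchy--Schwarz for each $y$ gives
\begin{equation}\label{eq:convex}
\cI_{m+j}(g)\preceq\E_\circ\big[J^\tp\cI_m(G_j)J\big].
\end{equation}

\emph{The trace.} Jensen's inequality gives $(\tr\cI_m(g))^p\le\int\lip(F_{y,m})^{2p}\bar\psi(y)\,dy$. The form of the Gaussian density gives $\osc(\psi_y)\le\epsilon^{-2}\sum_i(2B|y_i|+B^2)$. Since $\bar\psi$ is a product of factors with Gaussian tails, for each constant $C_1$ we have $\int C_1^{\osc(\psi_y)}\bar\psi(y)\,dy\le C^p$. Lemma~\ref{lem:general}, together with the bound on $\cI_0$, therefore yields
\begin{equation}\label{eq:trace}
\sup_g\,[\tr\cI_m(g)]_p\le Cd\,\theta^m\qquad(m\ge0).
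\end{equation}

\emph{The operator norm.} Let $x_m:=\sup_g\big[\|\cI_m(g)\|\big]_p$, and set
\[
R(g):=\Big(\cI_m(g)-\frac{\tr\cI_m(g)}p\,\bI_d\Big)_+^{1/2},
\]
where $(\cdot)_+$ is the positive part of a symmetric matrix. Then $R(g)$ has rank at most $p$, $\|R(g)\|^2\le\|\cI_m(g)\|$, and $\cI_m\preceq R^2+p^{-1}(\tr\cI_m)\bI_d$. Apply an independent block of $k$ layers, fix $g$, and write $A^a:=R(G_k^a)J^a$. By \eqref{eq:convex},
\begin{equation}\label{eq:split}
\|\cI_{m+k}(g)\|\le\|Q\|+\frac1p\,\E_\circ\big[\|J^1\|^2\tr\cI_m(G^1_k)\big],\qquad Q:=\E_\circ[(A^1)^\tp A^1].
\end{equation}
The block is independent of $\cI_m$. By \eqref{eq:opnorm} and \eqref{eq:trace}, the second term thus has $L^p$ norm at most $C\theta^m$.

Let $v$ be a unit top eigenvector of $Q$. Then
\[
\|Q\|^2=\E_\circ\big\langle A^1v,\,A^1(A^2)^\tp A^2v\big\rangle\le\big(\E_\circ\|A^1(A^2)^\tp\|^2\big)^{1/2}\big(\E_\circ[\|A^1v\|^2\|A^2v\|^2]\big)^{1/2}.
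\]
The last factor equals $\|Q\|$. Since $p\ge2$, it follows that
\[
\|Q\|^p\le\E_\circ\|R(G_k^1)\,S\,R(G_k^2)\|^p .
\]
Given $(\cF,\cI_m)$, choose $1/4$-nets of the unit spheres in the ranges of $R(G^1_k)$ and $R(G^2_k)$, each with at most $9^p$ points. The last norm is at most $2\|R(G_k^1)\|\|R(G_k^2)\|\max|\langle v^1,Sv^2\rangle|$, with the maximum taken over the two nets. Lemma~\ref{lem:replica} now gives
\[
\E\|Q\|^p\le162^p\,\E\big[\Psi\,\|\cI_m(G_k^1)\|^{p/2}\|\cI_m(G_k^2)\|^{p/2}\big]\le162^p\,x_m^p\,\E\Psi\le(\vartheta^kx_m)^p .
\]
So \eqref{eq:split} yields $x_{m+k}\le\vartheta^kx_m+C\theta^m$. As $x_0\le C$ and $\vartheta<\theta$, we obtain $x_{jk}\le C\theta^{jk}$ for all $j$.

For a single added layer $W$, \eqref{eq:convex} and \eqref{eq:dom} give
\[
\sup_g\|\cI_{m+1}(g)\|^p\le(B\|W\|)^{2p}\int\|\cI_m(Wt)\|^p\bar\psi(t)\,dt .
\]
Hence $x_{m+1}\le[\sup_g\|\cI_{m+1}(g)\|]_p\le Cx_m$. As in Lemma~\ref{lem:flat}, we conclude that $[\sup_g\|\cI_m(g)\|]_p\le C\theta^m$ for all $m\ge0$.

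\emph{Conclusion.} The Fisher matrix of \eqref{eq:model} at $x$ is $W_1^\tp\cI_{L-1}(W_1x)W_1$, where $\cI_{L-1}$ is built from $W_2,\dots,W_L$. With \eqref{eq:opnorm}, this proves the bound on $\Lambda$. Integrating the derivative of $\sqrt{p_x^{\bw}}$ along a segment gives $\sH^2(P^{\bw}_x,P^{\bw}_{x'})\le\frac14\Lambda(\bw)\|x-x'\|^2$. For $L\ge2$, use the same first-layer noise for $x$ and $x'$, so that $\|T_1-T_1'\|\le2B\sqrt d$. Joint convexity of $\sH^2$ then gives $\sH^2(P^{\bw}_x,P^{\bw}_{x'})\le B^2d\,\Lambda(w_2,\dots,w_L)$. For $L=1$, use $\sH^2\le2$. These estimates prove the bound on $\Gamma$. The last claim follows from \eqref{eq:etaGamma} and Markov's inequality.
\end{proof}

\subsection{Proofs of Proposition~\ref{prop:sep} and Theorem~\ref{thm:cutoff}}\label{app:lower}

Run two replicas of \eqref{eq:model} with the same $\bW\sim\pi$, independent noise, and inputs independent of both. As before, let $\Sigma_{l+1}=\frac{\sigma^2}d\bT_l^\tp\bT_l$.

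\begin{lemma}\label{lem:gram}
Suppose that $\bar\Sigma:=\E\Sigma_1$ does not depend on $d$. Suppose also that either $\Sigma_1$ is deterministic, or $\bar\Sigma$ is positive definite and $\E\|\Sigma_1-\bar\Sigma\|^2\le C/d$. Then
\[
\E\|\Sigma_{L+1}-\Phi^L(\bar\Sigma)\|^2\le CL^2/d,\qquad\|\E\Sigma_{L+1}-\Phi^L(\bar\Sigma)\|\le CL/d .
\]
\end{lemma}

\begin{proof}
Let $\hat\Sigma_1=\bar\Sigma$, and $\hat\Sigma_l=\Phi(\Sigma_{l-1})\in\cS_0$ for $l\ge2$. Given the past, $\Sigma_l-\hat\Sigma_l$ has mean zero and second moment at most $C/d$. Moreover,
\[
\Sigma_{L+1}-\Phi^L(\bar\Sigma)=\sum_{l=1}^{L+1}\big(\Phi^{L+1-l}(\Sigma_l)-\Phi^{L+1-l}(\hat\Sigma_l)\big).
\]
The term $l=1$ vanishes if $\Sigma_1$ is deterministic. For $\hat\Sigma$ in a compact positive definite set, every $\Sigma\succeq0$ and every $j\ge0$, we have
\[
\|\Phi^j(\Sigma)-\Phi^j(\hat\Sigma)\|\le C\|\Sigma-\hat\Sigma\|,\qquad
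\|\Phi^j(\Sigma)-\Phi^j(\hat\Sigma)-D\Phi^j(\hat\Sigma)(\Sigma-\hat\Sigma)\|\le C\|\Sigma-\hat\Sigma\|^2 .
\]
Near $\hat\Sigma$, these follow from Lemma~\ref{lem:mf}. Away from $\hat\Sigma$, they hold because $\Phi^j$ takes values in $\cS_0$ for $j\ge1$ and is linear for $j=0$. The first inequality proves the first claim. The second proves the other, since the linear terms have mean zero.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sep}]
Let $m_y:=\E[T_L|Y=y,\bW]$ and $\Delta:=m_1-m_2$.

\emph{Mean separation.} Give the replicas independent inputs, either from the same class or from different classes. Then $\bar\Sigma$ has diagonal entries $\sigma^2(1+\sigma_0^2)$, and off-diagonal entry $c_0=\sigma^2$ or $c_0'=t\sigma^2$, respectively. Let $c_l$ and $c'_l$ be the corresponding off-diagonal entries of $\Phi^l(\bar\Sigma)$. By Lemma~\ref{lem:gram},
\[
\E\|\Delta\|^2\ge2\sigma^{-2}d\,(c_L-c_L')-CL .
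\]
At each step, both entries are updated by the same nonconstant power series with nonnegative coefficients. Such a series preserves the relation $|c'|<c$. If $\phi$ is not even, the series has a positive odd coefficient, so it also preserves $-c\le c'<c$. Thus $c_l>c_l'$ for all $l$. By Lemma~\ref{lem:mf} and the mean value theorem, $(c_{l+1}-c'_{l+1})/(c_l-c_l')\to\chi_c$. Hence $c_L-c_L'\ge c\varrho^L$ for each fixed $\varrho\in(0,\chi_c)$. Taking $\varrho$ close to $\chi_c$ gives $\E\|\Delta\|^2\ge cd^{\zeta/2}$.

\emph{Sensitivity of the mean.} Let $\Xi_l$ be the Lipschitz constant of $g\mapsto\E[T_L|G_l=g,\bW]$. It depends only on $W_{l+1},\dots,W_L$. For a unit vector $v$, the function $f_v(g)=2B\sqrt d+\kappa\langle v,\phi(g)\rangle$ takes values in $[B\sqrt d,3B\sqrt d]$. It is therefore flat, and $\lip(f_v)\le d^{-1/2}$. Taking the maximum over a $1/2$-net of size at most $5^d$, we have
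\[
\Xi_l\le6B\sqrt d\,\max_v\lip(\sK_{W_{l+1}}\cdots\sK_{W_L}f_v).
\]
Lemma~\ref{lem:flat} then gives $\E\Xi_l^2\le[\Xi_l^2]_p\le C5^{d/p}\le C$.

\emph{Concentration.} For unit $v$, the gradient of $\langle v,m_y\rangle$ in $W_l$ has Frobenius norm at most $\Xi_l\,\E[\|T_{l-1}\|\,|\,Y=y,\bW]\le C\sqrt d\,\Xi_l$. The Gaussian Poincar\'e inequality in the weights gives $\Var\|\Delta\|\le C\sum_l\E\Xi_l^2\le CL$. Since $L=O(\log d)$, we get $\|\Delta\|^2\ge cd^{\zeta/2}$ with probability tending to one.

The convolution of $\cN(0,\epsilon^2)$ with any law on $[-B,B]$ has Poincar\'e constant at most $\epsilon^2e^{4B^2/\epsilon^2}$ \cite{BGMZ}. By tensorization, so does the law of $T_l$ given $(T_{l-1},\bW)$. The law of $X$ given $Y$ has Poincar\'e constant $\sigma_0^2$. Decomposing the variance along the chain $T_0,\dots,T_L$ therefore gives
\[
\sup_{\|v\|=1}\Var\big(\langle v,T_L\rangle\,\big|\,Y=y,\bW\big)\le C\Big(1+\sum_{l=1}^L\|W_l\|^2\,\Xi_l^2\Big).
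\]
The right side has expectation at most $CL$. Threshold $\langle\Delta,T_L\rangle$ at the midpoint of its two class means. By Chebyshev's inequality, the error on each class is $O(Ld^{-\zeta/2})$ in probability.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cutoff}]
If $L\ge(1+\zeta)\xi\log d$, choose $\theta>\lambda$ with $(1+\zeta)\xi\log(1/\theta)>1$. Then $d\theta^L\to0$, and the claim follows from Theorem~\ref{thm:main} and \eqref{eq:etaGamma}.

Now let $L\le(1-\zeta)\xi\log d$. By \eqref{eq:TVH} and \eqref{eq:OP}, it suffices to show that $\eta_{\TV}\to1$. If $\lambda=\chi_c$, this is Proposition~\ref{prop:sep} with $\sigma_0=t=0$.

If $\lambda=\chi_q^2$, choose $\varrho<|\chi_q|$ so that $\varrho^{2L}\ge d^{-1+\zeta/2}$. Fix $q'\neq q_*$ such that $\varrho\le|\sV'(q)|<1$ whenever $|q-q_*|\le|q'-q_*|$. Then $|\sV^L(q')-q_*|\ge\varrho^L|q'-q_*|$. Take orthogonal inputs with $\sigma^2\|x\|^2/d=q_*$ and $\sigma^2\|x'\|^2/d=q'$. Threshold $\sigma^2\|T_L\|^2/d$ at the midpoint of $q_*$ and $\sV^L(q')$. By Lemma~\ref{lem:gram} and Chebyshev's inequality, the error averaged over the weights is at most $CL^2d^{-\zeta/2}$. Hence $\E[\eta_{\TV}]\to1$.

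Finally, if Theorem~\ref{thm:main} held for some $\theta<\lambda$, it would give $\eta_{\KL}\to0$ at $L=\lfloor(1-\zeta)\xi\log d\rfloor$ for small $\zeta$. This is a contradiction.
\end{proof}

\subsection{Proofs for Section~\ref{sec:gen}}\label{app:gen}

\begin{proof}[Proof of Corollary~\ref{cor:trained}]
Let $p=\beta d\geq 3$. The Donsker--Varadhan inequality gives $\E[p\log\Gamma]\le\log\E_\pi[\Gamma^p]+\sD_{\KL}(P_{\bW}\|\pi)$. The Jensen and Cauchy--Schwarz inequalities give $(\E\Gamma)^p\le(\E[\Gamma^{p/2}])^2\le e^{\sD_2(P_{\bW}\|\pi)}\,\E_\pi[\Gamma^p]$. Apply Theorem~\ref{thm:main} to both.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:highway}]
Let $b:=\kappa|\phi(+\infty)-\phi(-\infty)|/4$. Obtain $P_{\bW}$ from $\pi$ by adding $\frac Advv^\tp$ to each weight matrix, where $A$ has the sign of $\phi(+\infty)-\phi(-\infty)$. Then $\sD_2(P_{\bW}\|\pi)=A^2Ld/\sigma^2$. The sets
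\[
\mathcal R_\pm:=\{t:\ \pm\langle v,t\rangle\ge bd,\ \|t\|^2\le(B^2+\epsilon^2+1)d\}
\]
contain $\pm bv$. Given $T_l\in\mathcal R_\pm$, the coordinates of $G_{l+1}$ are independent Gaussians, with means $Av_i\langle v,T_l\rangle/d$ and bounded variance. As $|A|\to\infty$, the conditional mean of $\pm\langle v,T_{l+1}\rangle/d$ thus tends to $2b$, uniformly in $T_l$ and $d$. Fix $A$ so that this mean is at least $3b/2$. The conditional mean of $\|T_{l+1}\|^2/d$ is at most $B^2+\epsilon^2$. By Bernstein's inequality, $T_{l+1}\in\mathcal R_\pm$ with conditional probability at least $1-e^{-cd}$. A union bound over the layers finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gen}]
Let $\bar\ell(\Theta,y):=\int\ell(\Theta,x,y)\,P_{X|Y=y}(dx)\in[0,1]$. Then
\[
\gen=\frac1n\sum_{i=1}^n\E\big[\bar\ell(\Theta,Y)-\bar\ell(\Theta,Y_i)\big]+\frac1n\sum_{i=1}^n\E\big[\bar\ell(\Theta,Y_i)-\ell(\Theta,X_i,Y_i)\big].
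\]
If $\hat P_Y$ is the empirical label distribution, the first average has absolute value at most $\E[\TV(\hat P_Y,P_Y)]\le\frac12\sqrt{K/n}$. By Pinsker's inequality, its $i$th term also has absolute value at most $\sqrt{\sI(Y_i;\Theta)/2}$.

For the second average, \eqref{eq:TVH} gives
\[
|\ell(\Theta,x,y)-\ell(\Theta,x',y)|\le\sqrt{\Gamma(\bW)}\,\min\{\|x-x'\|,\sqrt d\}.
\]
Given $(\Theta,Y_i)$, the $i$th term is the difference between the integrals of $\ell(\Theta,\cdot,Y_i)$ under $Q=P_{X|Y=Y_i}$ and under $P=P_{X_i|Y_i,\Theta}$. Its absolute value is thus at most
\[
\sqrt{\Gamma(\bW)}\,\min\big\{\sqrt d\,\TV(P,Q),\ \mathsf W_1(P,Q)\big\}\le\sqrt{\Gamma(\bW)\min\{d,\ 2\tau\,\sD_{\KL}(P\|Q)\}}.
\]
Here we used Pinsker's inequality when $\tau=d/4$, and the transport condition when $\tau=\sigma_0^2$. Finally, take expectations. Apply the Cauchy--Schwarz inequality, Corollary~\ref{cor:trained}, and the identity $\E[\sD_{\KL}(P\|Q)]=\sI(X_i;\Theta|Y_i)$.
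\end{proof}

\end{document}
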